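# Triple Difference Designs with Unobserved Selection into Subgroups

Claude

*Autonomous unpublished manuscript*

## Abstract

A triple difference design identifies the controlled difference in average treatment effects on the treated (CDATT) when observed covariates account for both selection into subgroups and differences in untreated gaps (Caron 2026). In this paper, I allow some of those covariates to be unobserved. They may have any dimension and any effect on outcomes, but they change the odds of subgroup and cohort membership by at most given factors. I derive the sharp identified set for the entire vector of CDATTs in a staggered design, including the information in pre-treatment periods and not-yet-treated cohorts. In Caron's design, the bounds are explicit up to one scalar maximization. An unobserved covariate with five values always attains them, and four values can be too few. I then give a doubly-robust, asymptotically normal estimator of the bounds. Caron's identification result is the case in which both factors equal one.

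## 1 Introduction

Triple difference designs compare changes in outcomes between treated and untreated cohorts and between two subgroups. Researchers often use them to ask whether subgroup membership changes the effect of a policy. For example, Gruber (1994) asks whether the cost of mandated childbirth coverage falls on the workers most likely to use it. Caron (2026) formalizes this question through the CDATT. Her Propositions 3 and 4 identify this parameter and provide a doubly-robust, asymptotically normal estimator.

Those results require that the subgroups not differ in their sensitivity to the policy for unobserved reasons. Occupation may be recorded, but health or bargaining power may not be. Caron remarks that the CDATT could be bounded when her assumption fails, and suggests a one-sided bound based on monotone selection. In this paper, I impose her assumptions only conditional on observed covariates $X$ and an unobserved covariate $U$, and determine exactly what the data then reveal.

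First, I characterize the sharp identified set in the staggered design. The difficulty is that the same $U$ enters every cohort, subgroup, and period. Its distribution and the outcome means given $U$ are both unknown, and parallel gaps restricts those means at every value of $U$. I show that finitely many values of $U$ suffice, and that the problem then becomes linear.

Next, I solve the problem explicitly in Caron's design. When the two odds bounds are unequal and both exceed one, the worst cases for the three comparisons generally cannot occur together. The trade-off between them has exactly one degree of freedom.

Finally, I extend doubly-robust inference to the bounds. I also solve a normal panel model, where one additional pre-treatment period can shorten the bounds by an arbitrarily large factor.

**Contributions.** This work adds to the literature on triple differences (Olden and Møen 2022; Ortiz-Villavicencio and Sant'Anna 2025; Leventer 2025; Akbari, Kiyavash, and Ghassami 2025) and on adjusted comparisons of subgroup effects (Caron 2026; Xu, Zhao, and Ding 2026; Bearth, van 't Hoff, and Johansen 2026). The identification results in those papers condition on observed covariates.

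It also adds to the literature on sensitivity analysis. My odds restriction is a two-factor version of the model of Tan (2006). Dorn and Guo (2023) obtain sharp bounds in that model for a binary treatment, and Frauen, Melnychuk, and Feuerriegel (2023) treat more general treatments. Applying such bounds to each comparison separately is valid here, but ignores that the comparisons share one $U$ and ignores the restrictions from pre-treatment periods. Other sensitivity models have been used for interactions and moderation (VanderWeele, Mukherjee, and Chen 2012; Bansak 2021) and for difference-in-differences (Keele et al. 2019; Rambachan and Roth 2023). Rosenbaum (2023) uses tests for bias to constrain a sensitivity analysis. To my knowledge, the sharp sets in Propositions 1, 2, and 4 are new.

Two ideas are borrowed. Splitting a vector of likelihoods into extreme rays is used in work on differential privacy (Kairouz, Oh, and Viswanath 2016), and my solution for equal odds bounds is the group privacy bound of Dong, Roth, and Su (2022). Basing inference on a possibly misspecified dual solution follows Dorn, Guo, and Kallus (2025) and Ji, Lei, and Spector (2023).

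## 2 Notation and framework

Periods are $t=0,\dots,T$. Treatment is irreversible and begins in period $G\in\mathcal G\subseteq\{1,\dots,T,\infty\}$, where $\infty\in\mathcal G$ denotes never-treated units. The subgroup is $S\in\{s,s'\}$, and I call $J=(G,S)$ the unit's *cell*. Potential outcomes $Y_t(g,b)$, for $b\in\{s,s'\}$, are real-valued and integrable.

The researcher observes iid copies of $(Y,J,X)$, where $Y=(Y_0,\dots,Y_T)$ and $Y_t=Y_t(G,S)$. The unobserved covariate $U$ takes values in any standard Borel space. Write

$$\pi_j(X)=P(J=j\mid X),\qquad \mathbb E_j[\,\cdot\,]=\mathbb E[\,\cdot\mid J=j,X].$$

For $t\ge g$, Caron's parameter is

$$CDATT(g,t)=\mathbb E\big[Y_t(g,s)-Y_t(\infty,s)-Y_t(g,s')+Y_t(\infty,s')\,\big|\,J=(g,s)\big].$$

For an array $\mu=(\mu_j)$ with one vector in $\mathbb R^{T+1}$ per cell, define the triple difference

$$\tau_{gt}(\mu)=\sum_j c_j^{gt}\cdot\mu_j .$$

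Here $c_j^{gt}\cdot y$ equals $y_t-y_{g-1}$ in cells $(g,s)$ and $(\infty,s')$, its negative in cells $(g,s')$ and $(\infty,s)$, and zero in all other cells. With $\bar\mu_j(X)=\mathbb E_j[Y]$, Caron's identifying formula is

$$\theta^0_{gt}=\mathbb E[\tau_{gt}(\bar\mu(X))\mid J=(g,s)].$$

## 3 Controlled DATT with an unobserved covariate

### 3.1 Assumptions

**Assumption 1** (No anticipation). For $t<g$ and each $b$,
$$\mathbb E[Y_t(g,b)-Y_t(\infty,b)\mid J=(g,b),X,U]=0.$$

Define the untreated gap
$$d_{gt}=\mathbb E[Y_t(\infty,s)\mid J=(g,s),X,U]-\mathbb E[Y_t(\infty,s')\mid J=(g,s'),X,U].$$
For each treated cohort, the researcher chooses a first period $t_g\le g-1$ from which gaps are parallel.

**Assumption 2** (Parallel gaps). For $g<\infty$ and $t\ge t_g$,
$$d_{gt}-d_{g,g-1}=d_{\infty t}-d_{\infty,g-1}.$$

Taking $t_g=g-1$ gives Caron's never-treated assumption, conditional on $(X,U)$. Taking every $t_g=0$ makes each pre-treatment period a valid baseline and each not-yet-treated cohort a valid comparison, as in Chen, Sant'Anna, and Xie (2025). The *placebo comparisons* are indexed by
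$$\mathcal N=\{(g,t):g<\infty,\ t_g\le t\le g-2\}.$$
This set is empty in Caron's design.

**Assumption 3** (Subgroup selection on $X$ and $U$). For $t\ge g$, the mean
$$\mathbb E[Y_t(g,s')-Y_t(\infty,s')\mid J=(g,b),X,U]$$
is the same for $b=s$ and $b=s'$.

**Assumption 4** (Overlap). For some $\varepsilon>0$, $\pi_j(X)\ge\varepsilon$ for all $j$.

Let $\ell_j(X,U)=P(J=j\mid X,U)/\pi_j(X)$. Then $\ell_j/\ell_{j'}$ is the factor by which learning $U$ changes the odds of cell $j$ against cell $j'$.

**Assumption 5** (Bounded unobserved selection). For given $\Lambda_S,\Lambda_G\in[1,\infty)$,
$$\ell_j\le\Lambda_S\,\ell_{j'}\ \text{ if } j,j' \text{ share a cohort},\qquad \ell_j\le\Lambda_G\,\ell_{j'}\ \text{ if } j,j' \text{ share a subgroup}.$$

If $\Lambda_S=\Lambda_G=1$, then $U$ is independent of $J$ given $X$, and Assumptions 1–3 hold without it. Otherwise, both parallel gaps and observable subgroup selection may fail given $X$ alone.

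A *model* is a joint distribution of the potential outcomes and $(J,X,U)$ that satisfies Assumptions 1–5 and generates the observed distribution. The identified set $\Theta$ consists of the vectors $(CDATT(g,t))_{t\ge g}$ produced by models.

### 3.2 Identification in the staggered design

The nonnegative vectors satisfying the inequalities in Assumption 5 form a polyhedral cone. Choose one nonzero vector from each extreme ray, and call these $p^1,\dots,p^K$. They have strictly positive entries and do not depend on the data.

Fix weights $w_{gt}$ for $t\ge g$, and let $q_g(X)=\pi_{(g,s)}(X)/P(J=(g,s))$. By *multipliers* I mean bounded measurable functions $\alpha_{jk}(X)$ and $\beta_{k,gt}(X)$, the latter for $(g,t)\in\mathcal N$, such that $\sum_j\alpha_{jk}=0$ for every $k$. They define the transformed outcomes

$$h_j(Y,X)=\max_{k\le K}\frac1{p^k_j}\Big\{\alpha_{jk}+\sum_{g}\sum_{t\ge g}w_{gt}\,q_g\,p^k_{(g,s)}\,c_j^{gt}\cdot Y+\sum_{(g,t)\in\mathcal N}\beta_{k,gt}\,c_j^{gt}\cdot Y\Big\}.\tag{1}$$

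**Proposition 1** (Sharp identified set). *Suppose the observed distribution satisfies Assumption 4.*

*(i) The set $\Theta$ is compact and convex. Each of its points is produced by a model with $U\in\{1,\dots,K\}$ and $\ell(X,k)$ proportional to $p^k$.*

*(ii) For every $w$, with the convention $\max\emptyset=-\infty$,*

$$\max_{\theta\in\Theta}\ w\cdot\theta=\inf_{\alpha,\beta}\ \mathbb E\Big[\sum_j\mathbb E_j[h_j(Y,X)]\Big].\tag{2}$$

*In particular, the assumptions are compatible with the data if and only if, at $w=0$, the expectation in (2) is nonnegative for all multipliers.*

Proofs A.1 and A.2 in the appendix establish this result.

Equation (2) determines $\Theta$ through its support function. It gives sharp bounds for every weighted average across cohorts and periods, with lower bounds obtained from $-w$. Each value $k$ of the unobserved covariate receives its own combination of placebo comparisons.

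When $\Lambda_S=\Lambda_G=1$ and $\mathcal N$ is empty, there is one ray and (2) gives $\Theta=\{\theta^0\}$. This is Caron's identification result. In general, the observed placebo comparisons $\tau_{gt}(\bar\mu(X))$ need not vanish, since imbalance in $U$ may explain them. Proposition 1 therefore also applies when a conventional pre-trend test rejects.

**Remark.** For a single $(g,t)$, Caron's pooled not-yet-treated design is covered by keeping periods $g-1$ and $t$ and relabeling the pooled units as cohort $\infty$. Assumption 5 then refers to the pooled cells.

### 3.3 Explicit bounds

Fix a cohort $g$ and weights $w_t$. Let
$$\theta_w=\sum_{t\ge g}w_t\,CDATT(g,t),\qquad \Delta Y=\sum_{t\ge g}w_t(Y_t-Y_{g-1}).$$
Put $A=\max(\Lambda_S,\Lambda_G)$ and $B=\min(\Lambda_S,\Lambda_G)$. Label the cells $0=(g,s)$ and $3=(\infty,s')$. If $\Lambda_S\ge\Lambda_G$, let $1=(g,s')$ and $2=(\infty,s)$. Otherwise, exchange these two labels.

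The table defines five vectors, each with $p_0^k=1$, and two distributions over them.

| $k$ | $(p_1^k,\ p_2^k,\ p_3^k)$ | $(1+B)\,m_k(0)$ | $(1+B)\,m_k(1)$ |
|---|---|---|---|
| 1 | $(1/A,\ 1/B,\ 1/(AB))$ | $B$ | $B$ |
| 2 | $(1/A,\ B,\ B/A)$ | $\frac{A-B}{1+A}$ | $0$ |
| 3 | $(B^2/A,\ B,\ B/A)$ | $0$ | $\frac{A-1}{A+B}$ |
| 4 | $(A,\ B,\ A/B)$ | $\frac{B(A-1)}{A^2}$ | $\frac{B(A-1)}{A(A+B)}$ |
| 5 | $(A,\ B,\ AB)$ | $\frac{A^2+B}{A^2(1+A)}$ | $\frac1A$ |

For $\lambda\in[0,1]$, let $m_k(\lambda)=(1-\lambda)m_k(0)+\lambda m_k(1)$. Direct summation gives
$$\sum_k m_k(\lambda)\,p_a^k=1,\qquad a=0,1,2,3.\tag{3}$$

Let $\omega_{a,\lambda}$ be the quantile function of a variable that equals $1/p_a^k$ with probability $m_k(\lambda)p_a^k$. Put $Z_1=Z_2=-\Delta Y$ and $Z_3=\Delta Y$. Let $Q_a(\cdot\mid X)$ be the conditional quantile function of $Z_a$ in cell $a$.

**Proposition 2** (Sharp bounds without placebo restrictions). *Suppose Assumption 4 holds and $\mathcal N$ is empty.*

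*(i) The identified set for $\theta_w$ is $[\theta^-,\theta^+]$, where*

$$\theta^+=\mathbb E\Big[\Delta Y+\max_{\lambda\in[0,1]}\sum_{a=1}^3\int_0^1Q_a(v\mid X)\,\omega_{a,\lambda}(v)\,dv\ \Big|\ J=0\Big],$$

$$\theta^-=\mathbb E\Big[\Delta Y+\min_{\lambda\in[0,1]}\sum_{a=1}^3\int_0^1Q_a(v\mid X)\,\omega_{a,\lambda}(1-v)\,dv\ \Big|\ J=0\Big].$$

*The function maximized is concave in $\lambda$. Each endpoint is attained with $U\in\{1,\dots,5\}$.*

*(ii) If $1<B<A$ and $w\neq0$, there are normal outcome distributions for which no $U$ with at most four values attains $\theta^+$.*

See Proofs A.3 and A.4.

There are two cases in which $\lambda$ drops out.

- If $B=1$, cell 2 needs no adjustment. Cells 1 and 3 put weight $A$ on the highest $1/(1+A)$ fraction of $Z_a$ and weight $1/A$ elsewhere, as in Dorn and Guo (2023).
- If $A=B$, cells 1 and 2 use those weights. Cell 3 puts weight $A^2$ on its highest $1/(A+A^2)$ fraction, weight $A^{-2}$ on its lowest $A/(1+A)$ fraction, and weight one in between.

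When $1<B<A$, the worst case for cell 1 is $\lambda=0$ and the worst case for cell 3 is $\lambda=1$. For strictly increasing quantile functions, adding the separately sharp bounds therefore overstates $\theta^+$.

**Remark.** If $\Lambda_S>1$, the endpoints remain attainable when parallel gaps also holds given $X$ alone. Thus the full width can arise from subgroup selection. To see this, note that in the model of Proof A.4, the event $U=1$ is $\Lambda_S$ times as likely in subgroup $s$ as in $s'$, within every cohort. For units in cohort $g'$ and $t\ge g'$, subtract $a_{g't}(X)1\{U=1\}$ from both $Y_t(\infty,s)$ and $Y_t(\infty,s')$. Assumptions 1–3 and the CDATT are unchanged. The gap given $X$ moves by a nonzero multiple of $a_{g't}(X)$, which can be chosen to make gaps parallel.

## 4 Properties, estimation, and inference

In this section, I consider the sharp upper bound $\theta^+$ on $\theta_w$ for one cohort, allowing any $\mathcal N$ and using all other cohorts as comparisons. Since $q_g$ is bounded above and away from zero, it can be factored out of (1). From now on, $h$ denotes (1) with $q_g$ replaced by one. Proposition 1 becomes

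$$\theta^+=\inf_h V(h),\qquad V(h)=\mathbb E\Big[\sum_j\nu_j[h](X)\,\Big|\,J=0\Big],\qquad \nu_j[h]=\mathbb E_j[h_j].$$

Let $D_j=1\{J=j\}$ and $\rho_j=\pi_0/\pi_j$. Following Chernozhukov et al. (2018), split the sample into a fixed number of equal folds. For each fold, use the other folds to fit multipliers, which give $\hat h$, and to fit estimates $\hat\rho_j$ of $\rho_j$ and $\hat\nu_j$ of $\nu_j[\hat h]$. Set $\hat\rho_0=1$. With $\mathbb E_n$ denoting the sample mean, define

$$\hat\psi=D_0\hat h_0+\sum_{j\ne0}\big\{D_0\hat\nu_j+D_j\hat\rho_j(\hat h_j-\hat\nu_j)\big\},\qquad \hat V=\frac{\mathbb E_n[\hat\psi]}{\mathbb E_n[D_0]}.$$

Apart from cross-fitting and the normalization of weights, this is Caron's doubly-robust estimator applied to transformed outcomes.

Call an estimation error *regular* if it equals $b(X)\cdot\bar l+o_p(n^{-1/2})$ in $L^2$. Here $\bar l$ is the training-sample mean of a fixed, finite-dimensional, mean-zero function $l$ of the data, and $b$ and $l$ are square integrable.

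**Assumption 6** (Working models). $\mathbb E\|Y\|^2<\infty$. In every fold, $(\hat h,\hat\rho,\hat\nu)$ converges in $L^2$, in probability, to the same fixed limit $(h^*,\rho^*,\nu^*)$, and $\hat\rho$ is uniformly bounded. For each $j\ne0$, one of the following holds in all folds:

- (a) $\|\hat\rho_j-\rho_j\|_2\,\|\nu_j[\hat h]-\hat\nu_j\|_2=o_p(n^{-1/2})$;
- (b) $\hat\rho_j-\rho_j$ is regular, with functions $(b_j,l_j)$;
- (c) $\nu_j[\hat h]-\hat\nu_j$ is regular, with functions $(b_j,l_j)$.

Under the usual smoothness conditions, a correct parametric propensity model gives (b). A correct parametric outcome model gives (c) when the multipliers are fixed in advance. The other model may be misspecified in either case, and the multipliers need not be optimal.

**Proposition 3** (Asymptotic distribution). *Suppose Assumptions 1–6 hold, and let $\bar V$ be the average of $V(\hat h)$ over folds.*

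*(i) We have $\bar V\ge\theta^+$ in every sample, and*
$$\sqrt n(\hat V-\bar V)=\sqrt n\,\mathbb E_n[\eta]+o_p(1)\ \to\ N(0,\mathbb E[\eta^2]),$$
*with $\eta$ defined in Proof A.6. Convergence holds jointly for any finite collection of cohorts and weights.*

*(ii) Suppose also that the multipliers are linear in a fixed, bounded, finite basis, with coefficients in a compact set that contains a solution of $V(h)=\theta^+$. Choose the coefficients to minimize the training-sample mean of $\sum_jD_j\hat\rho_jh_j$, where $\hat\rho$ has training-sample root mean squared error $O_p(n^{-1/2})$. Then $\bar V=\theta^++o_p(n^{-1/2})$.*

If $\hat\sigma^2$ consistently estimates $\mathbb E[\eta^2]>0$, then $\hat V+z_{1-\delta}\hat\sigma/\sqrt n$ is an upper confidence bound for $\theta^+$ with asymptotic coverage at least $1-\delta$. Under (ii), the limiting coverage is exactly $1-\delta$. Neither conclusion requires continuous outcomes or the absence of ties in (1).

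## 5 Application to a normal panel

In this section, I solve (2) in a model with placebo restrictions. Let $\Phi$ be the standard normal distribution function, and put
$$\kappa=\max_{\lambda\in[0,1]}\sum_{a=1}^3\int_0^1\Phi^{-1}(v)\,\omega_{a,\lambda}(v)\,dv .$$

**Proposition 4** (Normal outcomes). *Suppose Assumption 4 holds, $Y\mid J,X\sim N(\bar\mu_J(X),\Sigma(X))$, and $\tau_{gt}(\bar\mu(X))=0$ on $\mathcal N$. Fix $g$. Let $\Omega(X)$ be the within-cell residual covariance of $(Y_t-Y_{g-1})_{t\ge g}$ after projection on $(Y_t-Y_{g-1})_{t_g\le t\le g-2}$. The sharp bounds on $\theta_w$ are*
$$\sum_{t\ge g}w_t\theta^0_{gt}\ \pm\ \kappa\,\mathbb E\Big[\sqrt{w^\top\Omega(X)w}\ \Big|\ J=(g,s)\Big].$$

See Proof A.5. If $\Omega$ is constant, the identified set for the cohort's event-study path is an ellipsoid centered at Caron's estimand.

For example, suppose outcomes deviate from their cell means by a unit effect, a unit-specific linear trend with slope variance $v$, and independent errors of variance one, all normal. Without placebo restrictions, the half-width for $CDATT(g,g)$ is $\kappa\sqrt{2+v}$. With $t_g=g-2$, it is at most $\kappa\sqrt6$, because $Y_g-2Y_{g-1}+Y_{g-2}$ has variance six. For $\kappa>0$, the ratio of these widths is unbounded in $v$.

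For normal outcomes, the gain from using the four cells jointly can be much smaller. At $\Lambda_S=\Lambda_G=2$, we have $\kappa\approx2.11$, while separate Dorn–Guo bounds with factors $2$, $2$, and $4$ give about $2.14$.

## 6 Conclusion

I have extended identification and doubly-robust inference for the CDATT to designs with unobserved selection into subgroups and cohorts. The identified set is sharp jointly across cohorts and periods, and it has an explicit description in Caron's design.

Some limitations remain. The researcher must choose $\Lambda_S$ and $\Lambda_G$, and the number of rays grows quickly with the number of cohorts. The inference results are pointwise in the data distribution. Adding the cohort-specific estimates gives valid bounds for averages across cohorts, but these may be wider than (2).

## Appendix A: Proofs

### Identification

**Proof A.1** (Reduction to observed outcomes). Consider a distribution of $(Y,J,X,U)$ satisfying Assumptions 4 and 5, and let $\mu_j(X,U)=\mathbb E[Y\mid J=j,X,U]$. I show that it extends to a model if and only if
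$$\tau_{gt}(\mu(X,U))=0\quad\text{for all }(g,t)\in\mathcal N,\tag{4}$$
and that every extension satisfies
$$CDATT(g,t)=\mathbb E[\tau_{gt}(\mu(X,U))\mid J=(g,s)].\tag{5}$$

Since $\sum_j\pi_j\ell_j=1$, Assumption 5 bounds every $\ell_j$ above and away from zero. All the conditional means are therefore well defined.

Given a model, let $e_b=\mathbb E[Y_t(g,b)-Y_t(\infty,b)\mid J=(g,b),X,U]$. For $t\ge t_g$, Assumptions 1 and 2 give
$$\tau_{gt}(\mu)=e_s-e_{s'}+(d_{gt}-d_{g,g-1})-(d_{\infty t}-d_{\infty,g-1})=e_s-e_{s'}.$$
For $t<g$ this is zero, which is (4). For $t\ge g$, Assumption 3 allows $e_{s'}$ to be computed in cell $(g,s)$. Averaging over that cell gives (5). This direction is Caron's identification result with covariates $(X,U)$.

Conversely, suppose (4) holds. For units in cell $(g,s)$ and $t\ge g$, set
$$Y_t(\infty,s)=Y_t-\tau_{gt}(\mu(X,U)).$$
Set every other potential outcome at time $t$ equal to $Y_t$. Assumption 1 holds, and both means in Assumption 3 are zero. Assumption 2 holds by construction for $t\ge g$, trivially for $t=g-1$, and by (4) for earlier periods. ∎

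**Proof A.2** (Proposition 1). Let $\mathcal R$ be the set of measurable maps $r(Y,J,X)$ into the probability simplex on $\{1,\dots,K\}$. It is convex and weak-\* compact in $(L^\infty)^K$. Define
$$N_{jk}=\frac{\mathbb E_j[r_k]}{p_j^k},\qquad M_{jk}=\frac{\mathbb E_j[r_kY]}{p_j^k},\qquad \theta_{gt}(r)=\mathbb E\Big[q_g\sum_kp^k_{(g,s)}\,\tau_{gt}(M_{\cdot k})\Big].$$
Call $r$ *feasible* if, almost surely and for each $k$, $N_{jk}$ does not depend on $j$ and $\tau_{gt}(M_{\cdot k})=0$ on $\mathcal N$.

*Step 1: every model gives a feasible $r$.* Write $\ell(X,U)=\sum_kz_k(X,U)p^k$ with $z_k\ge0$. A fixed triangulation of the cone makes this choice measurable. For a unit in cell $j$, draw a label $k$ with probability $z_kp_j^k/\ell_j$, independently of $Y$ given $(J,X,U)$. Let $r_k$ be the probability of label $k$ given $(Y,J,X)$.

By Bayes' rule, $\ell_j$ is the density of the law of $U$ given $(J=j,X)$ relative to its law given $X$. Hence
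$$N_{jk}=\mathbb E[z_k\mid X],\qquad M_{jk}=\mathbb E[z_k\,\mu_j(X,U)\mid X].$$
The weights $z_k$ are the same in every cell, so
$$\tau_{gt}(M_{\cdot k})=\mathbb E[z_k\tau_{gt}(\mu)\mid X].$$
By (4), $r$ is feasible. By (5),
$$\theta_{gt}(r)=\mathbb E[q_g\,\ell_{(g,s)}\,\tau_{gt}(\mu)]=CDATT(g,t).$$

*Step 2: every feasible $r$ gives a model.* Draw $U=k$ with probability $r_k(Y,J,X)$, and write $N_k$ for the common value of $N_{jk}$. Then $P(U=k\mid J=j,X)=N_kp_j^k$. Wherever $N_k>0$, the vector $\ell(X,k)$ is proportional to $p^k$ and $\mu_j(X,k)=M_{jk}/N_k$. Assumption 5 and (4) follow. Proof A.1 supplies a model, and (5) shows that its parameter is $\theta(r)$.

Thus $\Theta$ is the image of the feasible set under $\theta(\cdot)$.

*Step 3: duality.* Let $f_{jk}$ be the $k$th expression in the maximum in (1), and put
$$\mathcal L(r;\alpha,\beta)=\mathbb E\Big[\sum_k\frac{r_kf_{Jk}}{\pi_J(X)}\Big]=w\cdot\theta(r)+\mathbb E\sum_k\Big\{\sum_j\alpha_{jk}N_{jk}+\sum_{\mathcal N}\beta_{k,gt}\,\tau_{gt}(M_{\cdot k})\Big\}.$$
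Each $f_{Jk}/\pi_J$ is integrable, so $\mathcal L$ and $\theta(\cdot)$ are linear and weak-\* continuous in $r$.

The last term vanishes for all multipliers exactly when $r$ is feasible. For necessity, take $\alpha_{jk}$ to be $N_{jk}$ minus its average over $j$, and take $\beta_{k,gt}$ to be the sign of $\tau_{gt}(M_{\cdot k})$. The feasible set is therefore closed and convex, which proves (i). By rescaling the multipliers, $\inf_{\alpha,\beta}\mathcal L$ equals $w\cdot\theta(r)$ for feasible $r$ and $-\infty$ otherwise.

For fixed multipliers, choosing $r$ to select a largest $f_{Jk}$ gives $\max_r\mathcal L=\mathbb E[\sum_j\mathbb E_jh_j]$.

Fan's (1953) theorem permits exchanging the maximum and infimum of a function that is concave and upper semicontinuous on a compact convex set in its first argument, and convex on a convex set in its second. Applying it to $\mathcal L$ gives (2). At $w=0$, the left side of (2) is zero if $\Theta$ is nonempty and $-\infty$ otherwise. ∎

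**Proof A.3** (A dominating family). Let $L=(L_1,L_2,L_3)$ be a random vector with $\mathbb EL_a=1$, taking values in the polytope
$$L_1,\ L_3/L_2\in[1/A,A],\qquad L_2,\ L_3/L_1\in[1/B,B].\tag{6}$$
Let $L^\lambda$ equal row $k$ of the table with probability $m_k(\lambda)$. It satisfies (6) and, by (3), has mean one in each coordinate. I show that there is a single $\lambda\in[0,1]$ such that
$$\mathbb Ef(L_a)\le\mathbb Ef(L_a^\lambda)\quad\text{for all convex } f \text{ on }(0,\infty)\text{ and }a=1,2,3.\tag{7}$$

It suffices to treat $1<B<A$. In the other cases, enlarge $A$ and $B$ slightly to meet these inequalities and take a convergent subsequence of the resulting $\lambda$. The table is continuous in $(A,B)$.

*Step 1: the vertices.* Let $e_1,e_2,e_3,e_4$ be the logarithms of $L_1$, $L_2$, $L_3/L_2$, and $L_3/L_1$. Then $e_1-e_3=e_2-e_4$. At a vertex, at least three of these quantities are at an endpoint of their range.

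If $e_1$ and $e_3$ are both at endpoints, they are equal, because $|e_1-e_3|\le2\log B<2\log A$. Then $e_2=e_4=\pm\log B$. This gives rows 1, 2, and 5 and the coordinatewise reciprocal of row 2.

Otherwise $e_2=-e_4=\pm\log B$. With the positive sign, either $e_1=\log A$ or $e_3=-\log A$, giving rows 4 and 3. The negative sign gives their reciprocals.

Every vertex is therefore one of rows 1–5 or one of the reciprocals $\bar2,\bar3,\bar4$. Replace $L$ by a random vertex with conditional mean $L$. By Jensen's inequality, this can only increase the left side of (7). Write $n_k$ for the resulting vertex probabilities.

*Step 2: two upper bounds.* Now $L_2\in\{1/B,B\}$ has mean one, so it has the law of $L_2^\lambda$. This proves (7) for $a=2$ and gives
$$n_1\le P(L_2=1/B)=\frac B{1+B}=m_1(\lambda).$$
Under the probability measure $L_1\,dP$, the ratio $L_3/L_1\in\{1/B,B\}$ also has mean one. It therefore equals $B$ with probability $1/(1+B)$. Hence $An_5\le1/(1+B)$, that is, $n_5\le m_5(1)$.

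*Step 3: the choice of $\lambda$.* Take $\lambda=\min\{1,n_3/m_3(1)\}$, so that $m_3(\lambda)\le n_3$. I claim that $n_5\le m_5(\lambda)$. Step 2 covers $\lambda=1$, so suppose $m_3(\lambda)=n_3$.

Let $u$ be the strictly increasing affine function with $u(1/A)=B/A$ and $u(A)=A/B$. Put $F(L)=L_3-u(L_1)$, and let $F_k$ be its value at vertex $k$. Then $F$ is

- zero at vertices $2,\bar2,4,\bar4$;
- negative at vertices $1$ and $3$;
- positive at vertices $5$ and $\bar3$.

Because $F$ is affine, $\mathbb EF(L)=\mathbb EF(L^\lambda)$. Therefore
$$F_5\,\{m_5(\lambda)-n_5\}=F_1\,\{n_1-m_1(\lambda)\}+F_{\bar3}\,n_{\bar3}\ge0,$$
which proves the claim.

*Step 4: comparison.* Subtracting an affine function from $f$ does not affect (7).

Both $L_3$ and $L_3^\lambda$ are supported on $1/(AB)<B/A<A/B<AB$. Normalize $f$ to vanish at the two middle points, so that it is nonnegative at the two ends. Since $n_1\le m_1(\lambda)$ and $n_5\le m_5(\lambda)$, (7) holds for $a=3$.

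For $a=1$, normalize $f$ to vanish at $1/A$ and $A$, so that it is nonpositive between them. Then
$$\mathbb Ef(L_1)=n_3f(B^2/A)+n_{\bar3}f(A/B^2)\le m_3(\lambda)f(B^2/A)=\mathbb Ef(L_1^\lambda).\qquad∎$$

**Proof A.4** (Proposition 2). I use two standard rearrangement facts. For integrable $Z$ and bounded $W$, with quantile functions $Q_Z$ and $Q_W$, the largest value of $\mathbb E[ZW]$ over couplings is $\int_0^1Q_ZQ_W$. It is attained by the comonotone coupling. For bounded $W,W'$ with equal means, integration by parts gives
$$\int_0^1Q_Z(Q_{W'}-Q_W)=\int_0^1\Big\{\int_v^1(Q_{W'}-Q_W)\Big\}\,dQ_Z(v).\tag{8}$$
If $W'$ dominates $W$ in convex order, the inner integral is nonnegative. In that case (8) is strictly positive when the two laws differ and $Q_Z$ is strictly increasing.

*Validity.* Fix a model and condition on $X$. The variable $L_a=\ell_a/\ell_0$ is the density of the law of $U$ in cell $a$ relative to its law in cell 0. Under the latter law, $L$ has mean one and satisfies (6). Changing measure gives
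$$\mathbb E_0[\tau_w(\mu(X,U))]=\mathbb E_0[\Delta Y]+\sum_{a=1}^3\mathbb E_a[Z_a/L_a],\qquad \tau_w=\sum_{t\ge g}w_t\tau_{gt}.\tag{9}$$

Choose $\lambda$ as in (7). For convex $f$, we have $\mathbb E_af(1/L_a)=\mathbb E_0[L_af(1/L_a)]$, and $x\mapsto xf(1/x)$ is convex on $(0,\infty)$. Thus the law of $1/L_a$ in cell $a$ is dominated in convex order by the law with quantile function $\omega_{a,\lambda}$. It follows that
$$\mathbb E_a[Z_a/L_a]\le I_a(\lambda):=\int_0^1Q_a(v\mid X)\,\omega_{a,\lambda}(v)\,dv .$$
Together with (5) and (9), this gives $\theta_w\le\theta^+$.

*Attainment.* The function $\omega_{a,\lambda}$ is a nondecreasing step function with fixed levels and jump points affine in $\lambda$. Since $v\mapsto\int_v^1Q_a$ is continuous and concave, so is $I_a$. Let $\lambda(X)$ be the smallest maximizer of $\sum_aI_a$, which is measurable.

In cell $a$, give $U=k$ conditional probability $m_k(\lambda(X))p_a^k$. These probabilities sum to one by (3). For $a=1,2,3$, couple $1/p_a^U$ comonotonically with $Z_a$, breaking ties by independent randomization. In cell 0, draw $U$ independently of $Y$ given $X$. In any other cell $(g',b)$, do the same with the probabilities of cell $(\infty,b)$.

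Assumption 5 holds because each row of the table satisfies (6). Condition (4) is vacuous. Proof A.1 gives a model, and (9) shows that it attains $\theta^+$. Replacing $w$ by $-w$ gives $\theta^-$. Convexity of $\Theta$ gives every intermediate value.

*Five values can be necessary.* Let $1<B<A$, let $X$ be constant, and let each $Z_a$ be nondegenerate centered normal. Step 4 of Proof A.3 shows that $L_1^0$ dominates $L_1^\lambda$, and the laws differ for $\lambda>0$. It also shows that $L_3^1$ dominates $L_3^\lambda$. These laws differ for $\lambda<1$, because $m_5(0)<m_5(1)$. By (8), $I_1$ is uniquely maximized at zero and $I_3$ at one, while $I_2$ is constant.

For normal outcomes, $I_1$ and $I_3$ are differentiable and strictly concave on $(0,1)$. Thus $I_1'(1/2)<0<I_3'(1/2)$. Each is proportional to the standard deviation in its cell. Choose these standard deviations so that the derivatives cancel, making $\lambda=1/2$ the unique maximizer.

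By strictness in (8), any model attaining $\theta^+$ must give $L_a$ the law of $L_a^{1/2}$ for all three $a$. The replacement in Step 1 of Proof A.3 then increases no coordinate's variance, so $L$ is already supported on vertices. The law of $L_3$ forces $n_1=B/(1+B)$. This exhausts the event $L_2=1/B$, so the barred vertices have probability zero. The laws of $L_1$ and $L_3$ now force $n_k=m_k(1/2)>0$ for all five $k$. Since $L$ is a function of $U$, the variable $U$ takes at least five values. ∎

**Proof A.5** (Proposition 4). Condition on $X$. Let $Y^{\rm pre}=(Y_t-Y_{g-1})_{t_g\le t\le g-2}$ and $R=\Delta Y-\xi\cdot Y^{\rm pre}$, where $\xi$ is the within-cell projection coefficient. This coefficient is the same in every cell. Within each cell, $R$ is normal with variance $w^\top\Omega w$ and is independent of $Y^{\rm pre}$.

By (4), replacing $\Delta Y$ with $R$ leaves the triple difference of means given $(X,U)$ unchanged. By hypothesis, it also leaves the triple difference of means given $X$ unchanged. Each $\omega_{a,\lambda}$ integrates to one. The validity argument in Proof A.4, applied to $R$, therefore gives
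$$\mathbb E_0[\tau_w(\mu(X,U))]\le\tau_w(\bar\mu(X))+\kappa\sqrt{w^\top\Omega(X)w}.$$

For equality, use the attaining construction in Proof A.4, generating $U$ from $R-\mathbb E_J[R]$ and independent randomization. This time, in every cell $(g',b)$ with $g'\ne g$, use the same rule as in $(\infty,b)$. Assumption 5 holds as before, so only (4) remains to be checked.

Within cells, $U$ is independent of $Y^{\rm pre}$. This gives (4) for cohort $g$. For $g'\ne g$, the joint law of $(Y-\bar\mu_J(X),U)$ is the same in cells $(g',b)$ and $(\infty,b)$. The shifts in conditional means therefore cancel, and $\tau_{g't}(\mu)=\tau_{g't}(\bar\mu)=0$ on $\mathcal N$. Proof A.1 supplies a model attaining the upper bound. The lower bound follows from $-w$. ∎

### Asymptotic properties

**Proof A.6** (Proposition 3). *(i)* Proposition 1 gives $V(\hat h)\ge\theta^+$ in each fold. Below, expectations hold the fitted functions fixed. Since $\mathbb E[D_j\rho_jf(X)]=\mathbb E[D_0f(X)]$,
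$$\mathbb E[\hat\psi]=\mathbb E[D_0]\,V(\hat h)+\sum_{j\ne0}\mathbb E\big[D_j(\hat\rho_j-\rho_j)(\nu_j[\hat h]-\hat\nu_j)\big].\tag{10}$$

By overlap and Jensen's inequality, $\nu_j[\hat h]\to\nu_j[h^*]$ in $L^2$, in probability. By Cauchy–Schwarz, the $j$th term of the sum in (10) equals $\zeta_j\cdot\bar l_j+o_p(n^{-1/2})$, where
$$\zeta_j=\begin{cases}0&\text{under (a), with } l_j=0,\\ \mathbb E[D_jb_j(\nu_j[h^*]-\nu_j^*)]&\text{under (b)},\\ \mathbb E[D_jb_j(\rho_j^*-\rho_j)]&\text{under (c)}.\end{cases}$$
The average of $\bar l_j$ over folds is $\mathbb E_n[l_j]$.

Let $\psi^*$ be the score at $(h^*,\rho^*,\nu^*)$. Assumption 6, including the bound on $\hat\rho$, gives $\|\hat\psi-\psi^*\|_2=o_p(1)$. Conditional on the training sample, Chebyshev's inequality shows that the centered fold average of $\hat\psi-\psi^*$ is $o_p(n^{-1/2})$. Hence
$$\mathbb E_n[\hat\psi]-\bar V\,\mathbb E_n[D_0]=(\mathbb E_n-\mathbb E)[\psi^*]-\bar V(\mathbb E_n-\mathbb E)[D_0]+\sum_{j\ne0}\zeta_j\cdot\mathbb E_n[l_j]+o_p(n^{-1/2}).$$

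Also $\bar V\to V(h^*)$ in probability, and taking limits in (10) gives $\mathbb E[\psi^*]=\mathbb E[D_0]V(h^*)$. Dividing by $\mathbb E_n[D_0]$ yields the stated expansion with
$$\eta=\frac{\psi^*-D_0V(h^*)+\sum_{j\ne0}\zeta_j\cdot l_j}{\mathbb E[D_0]}.$$
The multivariate central limit theorem gives joint convergence.

*(ii)* Let $h^\gamma$ be the transformed outcome at coefficient vector $\gamma$. A maximum of finitely many affine functions is Lipschitz, so
$$|h_j^\gamma-h_j^{\gamma'}|\le C(1+\|Y\|)\,\|\gamma-\gamma'\|.$$
A square-integrable class indexed by a bounded Euclidean set, with a square-integrable Lipschitz constant, is Donsker (van der Vaart 1998, Example 19.7). This applies to $\sum_jD_j\rho_jh_j^\gamma$, whose mean is $H(\gamma)=\mathbb E[D_0]V(h^\gamma)$.

Let $H_n$ be the training criterion and $\hat\gamma$ its minimizer. By Cauchy–Schwarz, using $\hat\rho$ in place of $\rho$ adds a function of $\gamma$ whose supremum norm and Lipschitz constant are both $O_p(n^{-1/2})$. Thus $H_n\to H$ uniformly in probability, and $\sqrt n(H_n-H)$ is stochastically equicontinuous.

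Let $\gamma^\circ$ be a minimizer of $H$ nearest to $\hat\gamma$. Compactness and continuity give $\|\hat\gamma-\gamma^\circ\|=o_p(1)$. Since $H_n(\hat\gamma)\le H_n(\gamma^\circ)$,
$$0\le H(\hat\gamma)-H(\gamma^\circ)\le(H-H_n)(\hat\gamma)-(H-H_n)(\gamma^\circ)=o_p(n^{-1/2}).$$
Finally, $H(\gamma^\circ)=\mathbb E[D_0]\theta^+$. Averaging over folds proves the claim. ∎
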